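\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, amsthm, fullpage, parskip, enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\vech}{vech}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\La}{\mathbf{\Lambda}}
\newcommand{\Ga}{\mathbf{\Gamma}}
\newcommand{\Ps}{\mathbf{\Psi}}
\newcommand{\Ph}{\mathbf{\Phi}}
\newcommand{\XX}{\mathbf{X}^T\mathbf{X}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Information Bound for Experimental Design\\ in Gaussian Chain Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Here, we revisit the question of how much an experiment can tell us about the precision matrix of a Gaussian chain graph model. Shen and Sol\'is-Lemus answered it for four priors by computing the Laplace approximation of the marginal posterior precision. The design has no effect under the flat and Normal-Wishart priors, and its effect has a sharp upper bound under the Normal-MGIG and independent priors. We obtain all four formulas, both bounds and their sharpness from one short argument. Along a line in parameter space, the design enters the second derivative of the log posterior through a single square, which the regression coefficients can always set to zero. This observation replaces four block matrix computations and every use of the matrix inversion lemma. It also gives the exact range in which the Normal-Wishart and Normal-MGIG priors are log concave.
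\end{abstract}

\section{Introduction}

\subsection{Background}

A network of interacting species or genes is often represented by the precision matrix of a Gaussian vector. An experimenter who wants to learn the network can apply treatments and watch how their effects spread among the nodes. The difficulty is that the direct effects of the treatments are unknown as well, so a shift at one node may be due either to the treatment or to the neighbors of that node. Chain graph models \citep{lauritzen2002} give these two explanations separate parameters. \citet{shen2021} used such a model to determine how the value of an experiment depends on prior knowledge of the direct effects.

\subsection{The Gaussian chain graph model}

We observe $n$ independent responses in $\R^k$,
\begin{equation}\label{eq:model}
\m Y_i\mid \m X_i,\m B,\Om\sim \mathcal N(\Om^{-1}\m B^T\m X_i,\ \Om^{-1}).
\end{equation}
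The positive definite matrix $\Om$ is the parameter of interest, $\m B\in\R^{p\times k}$ is a nuisance parameter, and the design $\m X\in\R^{n\times p}$ has rows $\m X_i^T$.

The main result of \citet[Section 2]{shen2021} concerns the Laplace approximation of the marginal posterior precision of $\Om$. They find it in closed form under four priors. It is free of $\m X$ under the flat and Normal-Wishart priors. Under the Normal-Matrix Generalized Inverse Gaussian (MGIG) prior and under independent log concave priors, it contains a gain from the experiment, and this gain has a sharp upper bound. Their result is not numbered, and we collect its parts in Theorem \ref{thm:main}.

Their proof is the only earlier one that we know. It computes the Hessian in blocks and then simplifies a separate Schur complement for each prior. For independent priors it also needs two Cholesky factorizations and two applications of the inversion formula of \citet{henderson1981}. We instead keep the Hessian as a quadratic form. The terms that cancel in their computation are then never expanded, and each prior takes a few lines.

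The tools are classical, and we prove what we use. The Schur complement as a minimum, and the parallel sum as a minimum of two squares, are treated by \citet{anderson1969} and \citet{anderson1975}. Lemma \ref{lem:square} is a local form of the joint convexity of $(\Om,\m Z)\mapsto\m Z\Om^{-1}\m Z^T$, due to \citet{kiefer1959} and \citet{lieb1974}, and it uses the same completed square as the proof presented by \citet{ruskai2022}. Convexity of the negative log likelihood of \eqref{eq:model} is in \citet{yuan2014}, and \citet{aizenman2023} advocate second derivatives along lines for questions of matrix convexity. Our substitution \eqref{eq:u} is a local orthogonalization of the nuisance parameter in the sense of \citet{cox1987}. Our contribution is to show that these tools reduce all four priors to the single identity \eqref{eq:key}.

\subsection{Motivating Example: One response and one predictor}

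Let $k=p=1$ and $s=\sum_i x_i^2>0$. Give $\omega$ a flat prior and $b$ an independent Normal prior with precision $\tau$. Up to affine terms, the negative log posterior is $-\frac n2\log\omega+\frac{sb^2}{2\omega}+\frac{\tau b^2}{2}$. Its second derivative in the direction $(h,\kappa)$ is
\[
\frac{nh^2}{2\omega^2}+\frac{s}{\omega}\Big(\kappa-\frac b\omega h\Big)^2+\tau\kappa^2 .
\]
The approximate marginal precision of $\omega$ is the minimum of this expression over $\kappa$ at $h=1$. The choice $\kappa=b/\omega$ removes $s$, so no design can add more than $\tau b^2/\omega^2$ to the first term. As $s$ grows, the minimizer tends to this choice and the gain tends to the bound. The general proof is the same calculation with matrices.

\subsection{Structure of the paper}

In Section \ref{sec:priors}, we state the theorem, compute one second derivative, apply it to each prior and deduce the information bound. In Section \ref{sec:discussion}, we interpret the argument. Appendix \ref{app:forms} translates the theorem into the notation of \citet{shen2021}, and Appendix \ref{app:concave} treats log concavity.

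\section{Experimental Design under the Four Priors}
\label{sec:priors}

We write $\Sg=\Om^{-1}$ and order symmetric matrices by positive semi-definiteness. The duplication matrix $\m D_k$ satisfies $\m D_k\vech(\m H)=\vect(\m H)$ for symmetric $\m H$. Traces are converted to Kronecker products by the rule $\vect(\m W\m V\m Z)=(\m Z^T\otimes\m W)\vect(\m V)$.

\subsection{Laplace Approximation of the Marginal Precision}

Fix a point $(\Om,\m B)$. As in \citet{shen2021}, who take the true parameter, this point does not move with the design. Partition the negative Hessian of the log posterior at this point, in the coordinates $(\vech\Om,\vect\m B)$, and define the design criterion $\m S(\m X)$ as its Schur complement:
\[
\begin{bmatrix}\m A&\m G\\ \m G^T&\m M\end{bmatrix},
\qquad
\m S(\m X)=\m A-\m G\m M^{-1}\m G^T .
\]
This is the Laplace approximation of the marginal posterior precision of $\Om$. It is defined when $\m M$ is invertible.

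The four priors are as follows, with $\m B_0\in\R^{p\times k}$ and positive definite $\La\in\R^{p\times p}$ and $\Ph,\Ps\in\R^{k\times k}$.
\begin{enumerate}
\item \emph{Flat.} The density is constant.
\item \emph{Normal-Wishart.} $p(\Om)\propto|\Om|^{(\lambda-k-1)/2}e^{-\tr(\Ph\Om)/2}$ and $\vect(\m B)\mid\Om\sim\mathcal N(\vect(\m B_0\Om),\Om\otimes\La)$. Put $\alpha=(\lambda-k-p-1)/2$.
\item \emph{Normal-MGIG.} $p(\Om)\propto|\Om|^{\lambda-(k+1)/2}e^{-\tr(\Ph\Om+\Ps\Om^{-1})/2}$ and $\vect(\m B)\mid\Om\sim\mathcal N(\vect(\m B_0),\Om\otimes\La)$. Put $\alpha=\lambda-(k+p+1)/2$.
\item \emph{Independent.} $\log p(\Om,\m B)=f(\m B)+g(\Om)$, with $f$ and $g$ concave and twice differentiable.
\end{enumerate}

Put $\m J=\m D_k^T(\Sg\otimes\Sg)\m D_k$ and $\m F=\Sg\otimes\XX$. To each prior we attach three matrices, none of which involves $\m X$:
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l|l|l}
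\text{Prior}&\m S_0&\m P&\m T\\ \hline
\text{Flat}&\frac n2\m J&\m 0&\m 0\\
\text{Normal-Wishart}&(\frac n2+\alpha)\m J&\Sg\otimes\La^{-1}&\m 0\\
\text{Normal-MGIG}&(\frac n2+\alpha)\m J+\m D_k^T(\Sg\otimes\Sg\Ps\Sg)\m D_k&\Sg\otimes\La^{-1}&\m I_k\otimes\m B_0\Sg\\
\text{Independent}&\frac n2\m J-\nabla^2g(\Om)&-\nabla^2f(\m B)&\m I_k\otimes\m B\Sg
\end{array}
\]
In every case $\m F\ge\m 0$ and $\m P\ge\m 0$.

\begin{theorem}[\citealp{shen2021}]\label{thm:main}
Under each of the four priors, $\m M=\m F+\m P$. For every design that makes this matrix invertible,
\begin{equation}\label{eq:main}
\m S(\m X)=\m S_0+\m D_k^T\,\m T^T\m N\m T\,\m D_k,
\qquad\text{where}\quad
\m N=\m P-\m P(\m F+\m P)^{-1}\m P .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item Under the flat and Normal-Wishart priors, $\m S(\m X)=\m S_0$ does not depend on the design.
\item Under the Normal-MGIG and independent priors, the information gain $\m T^T\m N\m T$ satisfies
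\[
\m 0\le\m T^T\m N\m T\le\m T^T\m P\m T .
\]
The upper bound is sharp: the gain converges to it as the smallest eigenvalue $\lambda_{\min}(\XX)$ tends to infinity.
\item Under the Normal-MGIG prior, $\m S(\m X)\ne\m S_0$ if and only if $\m X\m B_0\ne\m 0$. Under an independent prior with $\m P$ positive definite, $\m S(\m X)\ne\m S_0$ if and only if $\m X\m B\ne\m 0$.
\end{enumerate}
\end{theorem}

The rest of this section is the proof.

\subsection{Curvature along a Line}

Let $\m H\in\R^{k\times k}$ be symmetric, let $h=\vech(\m H)$, and let $\m K\in\R^{p\times k}$. By the \emph{curvature} of a function we mean its second derivative at $t=0$ along the line $(\Om+t\m H,\m B+t\m K)$. Affine functions of $(\Om,\m B)$ have curvature zero, and we write $\equiv$ for equality up to such functions. Since $\frac{d}{dt}\log|\Om+t\m H|=\tr((\Om+t\m H)^{-1}\m H)$, the curvature of $-\log|\Om|$ is $\tr(\Sg\m H\Sg\m H)=h^T\m Jh$. The only other function that we need to differentiate is
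\[
q_{\m W}(\Om,\m Z)=\tfrac12\tr(\m W\m Z\Om^{-1}\m Z^T),\qquad \m W\text{ symmetric}.
\]

\begin{lemma}\label{lem:square}
Let $\m Z$ and $\m L$ be matrices of the same size with $k$ columns, and put $\m V=\m L-\m Z\Sg\m H$. Then
\[
\frac{d^2}{dt^2}\,q_{\m W}(\Om+t\m H,\m Z+t\m L)\Big|_{t=0}=\tr(\m W\m V\Sg\m V^T)=\vect(\m V)^T(\Sg\otimes\m W)\vect(\m V).
\]
\end{lemma}

\begin{proof}
Put $\Om_t=\Om+t\m H$ and $\Ga=\m Z\Sg$. Then $\m Z+t\m L=\Ga\Om_t+t\m V$, so
\[
(\m Z+t\m L)\Om_t^{-1}(\m Z+t\m L)^T=\Ga\Om_t\Ga^T+t(\Ga\m V^T+\m V\Ga^T)+t^2\,\m V\Om_t^{-1}\m V^T .
\]
The first two terms are affine in $t$, and the last has second derivative $2\m V\Sg\m V^T$ at $t=0$.
\end{proof}

Let $Q(\m H,\m K)$ be the curvature of the negative log posterior, and put
\begin{equation}\label{eq:u}
u=\vect(\m K-\m B\Sg\m H),\qquad v=\m T\vect(\m H)=\m T\m D_kh .
\end{equation}
We check in the next four subsections that, under each prior,
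\begin{equation}\label{eq:key}
Q(\m H,\m K)=h^T\m S_0h+u^T\m Fu+(u+v)^T\m P(u+v).
\end{equation}

\subsection{Flat Prior}

Expanding the exponent in \eqref{eq:model} shows that the log likelihood $\ell$ satisfies $-\ell\equiv-\frac n2\log|\Om|+q_{\XX}(\Om,\m B)$. By Lemma \ref{lem:square}, the curvature of $-\ell$ is
\begin{equation}\label{eq:lik}
\tfrac n2\,h^T\m Jh+u^T\m Fu .
\end{equation}
This is \eqref{eq:key} for the flat prior. For each of the other priors, we add the curvature of $-\log p(\Om,\m B)$ to \eqref{eq:lik}.

\subsection{Conjugate Prior: Normal-Wishart}

The conditional density of $\m B$ carries the factor $|\Om|^{-p/2}$, so
\[
-\log p(\Om,\m B)\equiv-\alpha\log|\Om|+q_{\La^{-1}}(\Om,\m B-\m B_0\Om).
\]
In Lemma \ref{lem:square} we have $\m V=(\m K-\m B_0\m H)-(\m B-\m B_0\Om)\Sg\m H=\m K-\m B\Sg\m H$. The added curvature is therefore
\begin{equation}\label{eq:nw}
\alpha\,h^T\m Jh+u^T\m Pu,
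\end{equation}
which gives \eqref{eq:key} with $v=0$.

\subsection{Normal-MGIG Prior}

In this case
\[
-\log p(\Om,\m B)\equiv-\alpha\log|\Om|+q_{\Ps}(\Om,\m I_k)+q_{\La^{-1}}(\Om,\m B-\m B_0).
\]
For the second term, $\m V=-\Sg\m H$. For the third, $\m V=(\m K-\m B\Sg\m H)+\m B_0\Sg\m H$, so $\vect(\m V)=u+v$. The added curvature is
\begin{equation}\label{eq:mgig}
\alpha\,h^T\m Jh+h^T\m D_k^T(\Sg\otimes\Sg\Ps\Sg)\m D_kh+(u+v)^T\m P(u+v),
\end{equation}
which gives \eqref{eq:key}.

\subsection{General Independent Prior}

The added curvature is $-h^T\nabla^2g(\Om)h+\vect(\m K)^T\m P\vect(\m K)$. Here $v=\vect(\m B\Sg\m H)$, so $\vect(\m K)=u+v$, and \eqref{eq:key} holds again.

\subsection{The Marginal Precision and the Information Bound}

Setting $\m H=\m 0$ in \eqref{eq:key} gives $\m M=\m F+\m P$. Suppose that this matrix is invertible, and hence positive definite. Completing the square gives, for any scalar $c$ and vector $b$,
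\begin{equation}\label{eq:min}
\min_x\,\{c+2b^Tx+x^T\m Mx\}=c-b^T\m M^{-1}b .
\end{equation}
By the definition of the blocks, $Q(\m H,\m K)=h^T\m Ah+2h^T\m Gx+x^T\m Mx$ with $x=\vect(\m K)$. Thus
\[
h^T\m S(\m X)h=\min_{\m K}Q(\m H,\m K).
\]
For fixed $\m H$, the vector $u$ is a translate of $\vect(\m K)$, so we may minimize \eqref{eq:key} over $u$ instead. By \eqref{eq:min} with $c=v^T\m Pv$ and $b=\m Pv$,
\begin{equation}\label{eq:two}
\min_u\,\{u^T\m Fu+(u+v)^T\m P(u+v)\}=v^T\m Nv\qquad\text{for every }v\in\R^{pk}.
\end{equation}
Taking $v=\m T\m D_kh$ proves \eqref{eq:main}. Part (a) follows because $\m T=\m 0$.

For (b), the expression in braces in \eqref{eq:two} is nonnegative, and it equals $v^T\m Pv$ at $u=0$. Hence $\m 0\le\m N\le\m P$, which gives the bound. Also $\m F+\m P\ge\lambda_{\min}(\Sg)\lambda_{\min}(\XX)\m I_{pk}$. Thus $(\m F+\m P)^{-1}\to\m 0$ and $\m N\to\m P$ as $\lambda_{\min}(\XX)\to\infty$, which gives sharpness.

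For (c), $\m P$ is positive definite, so the minimum in \eqref{eq:two} can be zero only at $u=-v$. It is therefore zero exactly when $v^T\m Fv=0$. Under the Normal-MGIG prior this says that $\m X\m B_0\Sg\m H=\m 0$. That holds for every $\m H$ if and only if $\m X\m B_0=\m 0$, as the choice $\m H=\Om$ shows. For an independent prior, replace $\m B_0$ by $\m B$. This completes the proof of Theorem \ref{thm:main}. \qed

\section{Discussion}
\label{sec:discussion}

The design appears in \eqref{eq:key} only through $u^T\m Fu$, and the nuisance parameter is free to make $u$ zero. The information bound is the penalty $v^T\m Pv$ that the prior charges for doing so. The flat and Normal-Wishart priors charge nothing, so they are the cases in which the bound is zero.

\paragraph{Connections to multicollinearity.}
\citet{shen2021} explain their findings by a collinearity between $\Om$ and $\m B$, and they note that the conjugate prior carries information on $\m B\Om^{-1}$ rather than on $\m B$. The choice $u=0$ identifies the collinear direction. It is the line $(\Om+t\m H,\ \m B\Sg(\Om+t\m H))$, along which $\m B\Om^{-1}$ is constant. The mean of every response is then constant too, whatever the design.

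\paragraph{Other priors.}
The existence of a bound uses only the likelihood. Under any twice differentiable log prior for which $\m M$ is positive definite, we have $h^T\m S(\m X)h\le Q(\m H,\m B\Sg\m H)$, and by \eqref{eq:lik} the right side is free of $\m X$. Dependence between $\m B$ and $\Om$ in a smooth prior therefore cannot remove the limit on what a design contributes.

\paragraph{Scope.}
Like the original result, Theorem \ref{thm:main} is an exact statement about the Laplace criterion at a fixed parameter value. It does not estimate the error of the Laplace approximation. For independent priors our hypotheses are slightly weaker: the original derivation inverts $\m F$ and takes $\m P$ positive definite, while we need only $\m F+\m P$ to be invertible.

\appendix
\renewcommand{\thesection}{A\arabic{section}}

\section{Agreement with the original formulas}
\label{app:forms}

For the flat and Normal-Wishart priors, $\m S_0$ is already in the form given by \citet{shen2021}.

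For the Normal-MGIG prior, $\m F+\m P=\Sg\otimes(\XX+\La^{-1})$, so
\begin{align*}
\m T^T\m N\m T&=\Sg\otimes\Sg\m B_0^T\big(\La^{-1}-\La^{-1}(\XX+\La^{-1})^{-1}\La^{-1}\big)\m B_0\Sg,\\
\m T^T\m P\m T&=\Sg\otimes\Sg\m B_0^T\La^{-1}\m B_0\Sg .
\end{align*}
Thus \eqref{eq:main} is the formula of their Section 2.4. The upper left $k\times k$ block of $\Sg\otimes\m W$ is $\Sg_{11}\m W$, with $\Sg_{11}>0$. The inequality and the limit in Theorem \ref{thm:main}(b) therefore also hold for the second Kronecker factors alone, which is how their Section 2.4.1 states them.

For the independent prior, they write $\La^{-1}$ for $\m P$, $\Ps$ for $-\nabla^2g$, and $\m E$ for $\Sg\otimes\Sg\m B^T\XX=\m T^T\m F$. We have
\[
\m N=\m P-\m P(\m F+\m P)^{-1}\m P=\m F(\m F+\m P)^{-1}\m P=\m F-\m F(\m F+\m P)^{-1}\m F .
\]
When $\m F$ is invertible, this gives $\m T^T\m N\m T=\m E(\m F^{-1}-(\m F+\m P)^{-1})\m E^T$, the gain in their Section 2.5. Their bound is $\m T^T\m P\m T$.

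\section{Log concavity of the Normal-Wishart and Normal-MGIG priors}
\label{app:concave}

\citet{shen2021} justify the Laplace approximation by log concavity. The likelihood is log concave by \eqref{eq:lik}, and so is the posterior under any log concave prior. In their Sections 2.3 and 2.4 they assume $\alpha\ge k/2$ for the Normal-Wishart prior and $\alpha\ge p/2$ for the Normal-MGIG prior. Both cases are covered by the following criterion.

\begin{proposition}
Each of the Normal-Wishart and Normal-MGIG priors is log concave if and only if its parameter $\alpha$ is nonnegative.
\end{proposition}

\begin{proof}
If $\alpha\ge0$, every term of \eqref{eq:nw} and \eqref{eq:mgig} is nonnegative, at every point and in every direction. If $\alpha<0$, take $\m H=\Om$ and choose $\m K$ so that $u=-v$. The two curvatures become $\alpha k$ and $\alpha k+\tr(\Ps\Om^{-1})$. Both are negative when $\Om$ is a large multiple of $\m I_k$.
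\end{proof}

\end{document}
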